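# Exact minimax error bounds for robust sparse linear models

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the minimax error of sparse linear regression with Gaussian covariates when $s/p\to0$ and $s\log(p/s)/n\to\kappa\in(0,\infty)$, for every error distribution $F$. The minimax squared error is the solution $t$ of $C_F(t)=\kappa$, where $C_F(t)$ is the Shannon information between an $\mathcal N(0,t)$ signal and its observation in noise $F$. A single estimator attains this value without knowing the sparsity, the scale or $F$. For normal errors the value is $\sigma^2(e^{2\kappa}-1)$. We then solve the corresponding minimax problem for the normal model with contamination level $\delta$. The least favourable distribution is unique, solves an explicit fixed point equation, and differs from Huber's for every $\kappa$. Huber's ratio determines the slope of the minimax error at $\kappa=0$. Finally, no convex loss Lasso is minimax for any $\kappa>0$. All of them have unbounded worst-case error once $2\kappa\ge1-\delta$, although the minimax error remains finite.

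**MSC subject classifications:** Primary 62F35, 62C20; secondary 62J07.

**Keywords and phrases:** Robust Lasso, high dimensions, exact minimax error, least favourable distribution, mutual information.

**Contents**

1. Introduction
2. Literature review and motivation
3. Error bounds with known error distribution
4. Error bounds with unknown error distribution and scale
5. Minimaxity under contamination and relevance of the ratio
6. Discussion

Appendices A, B, C. Proofs and technical arguments

## 1. Introduction

Huber's minimax theorem [12] measures the cost of contamination in a location model by the ratio $\mathbb E[\psi(\epsilon)^2]/\mathbb E[\psi'(\epsilon)]^2$, whose minimax value is the inverse of the least Fisher information. Hannay and Deléamont [11] found the same ratio in error bounds for the Lasso with a convex loss. They used it to select the loss, and they asked how sharp the bounds are and how far the ratio remains relevant. This raises a more basic question. What is the smallest error that any estimator can guarantee in a sparse linear model with contaminated errors, and which contamination is the worst?

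We answer this question for Gaussian covariates when the sample size $n$ is proportional to $s\log(p/s)$, where $s$ of the $p$ coefficients are non-zero. Let $\kappa$ be the limit of $s\log(p/s)/n$, and let
$$C_F(t)=I(U;U+\epsilon),\qquad U\sim\mathcal N(0,t)\text{ independent of }\epsilon\sim F,$$
where $I$ denotes mutual information. Our main result is that the minimax squared error is the solution of
$$C_F(t)=\kappa .\tag{1.1}$$
No moments, symmetry or smoothness of $F$ are required, and not knowing $F$ costs nothing. We are not aware of an earlier determination of the minimax error in this regime, even for normal errors.

In the sparse model, Huber's problem therefore becomes that of minimizing $C_F(t)$ over a contamination neighbourhood, and we solve it. We also show that every convex loss Lasso falls short of the resulting bound, even when its loss, scale and penalty level are chosen from the data.

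Section 2 reviews earlier work. Section 3 gives the lower bound, which holds even when $F$ is known. Section 4 constructs an estimator that attains it when $F$ is unknown. Section 5 treats contamination, the ratio and the convex loss Lasso. Section 6 discusses limitations, and the appendices contain the proofs.

## 2. Literature review and motivation

We work with the linear model
$$Y=X\beta^0+\epsilon,$$
where $X\in\mathbb R^{n\times p}$ has rows $x_i^T$ and the errors are i.i.d. with law $F$. The vector $\beta^0$ lies in the set $B_s$ of vectors with at most $s$ non-zero entries. The scale is regarded as part of $F$.

### 2.1. Normal errors

For standard Gaussian covariates and $\mathcal N(0,\sigma^2)$ errors, Su and Candès [20] showed that the minimax squared error is asymptotic to $2\sigma^2s\log(p/s)/n$ when $s/p\to0$ and $\kappa=0$. Guo et al. [10] obtained the same constant for the expected loss. Verzelen [22] showed that the error grows exponentially in $\kappa$ when $\kappa$ is large, with unspecified constants in the exponent.

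### 2.2. Convex loss Lasso

We call *convex loss Lasso* any minimizer of
$$\sum_{i=1}^n\rho(Y_i-x_i^T\beta)+\lambda\|\beta\|_1,\tag{2.1}$$
where $\lambda>0$ and $\rho:\mathbb R\to\mathbb R$ is convex and minimal at $0$. A known or estimated positive scale can be absorbed into $\rho$.

For bounded fixed designs, under a compatibility condition and a moment condition, [11] bounds the prediction error by a multiple of
$$\frac{\mathbb E[\psi(\epsilon)^2]}{\mathbb E[\psi'(\epsilon)]^2}\,\frac{s\log p}{n},\qquad\psi=\rho',$$
provided that $s^2\log p/n\to0$. Rates of convergence in various contamination models are studied in [6, 8, 14].

Exact errors of convex estimators are known when $p$ is proportional to $n$ [1, 21]. In that regime Huber's estimator can suffer a variance breakdown [7], and convex penalties are in general not Bayes optimal [5].

### 2.3. Bayesian thresholds

Equation (1.1) is known as a threshold for particular priors. For normal errors it gives the capacity attained by sparse superposition codes [13]. It also locates the "all-or-nothing" transition that Reeves, Xu and Zadik [18] proved for very sparse binary signals at a large signal-to-noise ratio. For general known noise, Scarlett and Cevher [19] study support recovery. Luneau, Barbier and Macris [15] compute the Bayes error of discrete i.i.d. priors when $s$ is not much smaller than $p$.

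### 2.4. Problems with existing bounds

Bounds with unspecified constants cannot identify a least favourable distribution, and exact formulas for convex estimators say nothing about other estimators. A Bayesian threshold bounds the minimax error only from below.

The main missing piece is an upper bound with the exact constant that holds for all magnitudes of the coefficients and for unknown $F$. Support recovery does not provide one, since some coefficients may be detectable and others not.

## 3. Error bounds with known error distribution

### 3.1. Set-up

**Assumption 3.1.** *The entries of $X$ are i.i.d. $\mathcal N(0,1)$ and independent of $\epsilon$. As $n\to\infty$, we have $s/p\to0$ and $s\log(p/s)/n\to\kappa\in(0,\infty)$.*

This assumption is in force throughout. It allows bounded $s$, and it implies
$$s=o(n),\qquad p/n\to\infty,\qquad n=s\,(p/s)^{o(1)}.$$
We write $\|\cdot\|$ for the Euclidean norm. The loss $\|\hat\beta-\beta^0\|^2$ is also the prediction error at a new covariate vector. Estimators may be randomized. As in [11, 20], our bounds hold with high probability.

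**Definition 3.1.** A number $T$ is the *minimax error* over a class $\mathcal F$ of error laws if the quantity
$$\sup_{F\in\mathcal F}\ \sup_{\beta^0\in B_s}\mathbb P\big[\|\hat\beta-\beta^0\|^2>t\big]$$
tends to $0$ for some sequence of estimators whenever $t>T$, and tends to $1$ for every sequence of estimators whenever $t<T$.

### 3.2. The information function

Write $F_t=F*\mathcal N(0,t)$, and let $f_t$ be its density. Let $\varphi_t$ be the $\mathcal N(0,t)$ density, with $\varphi=\varphi_1$. We denote Fisher information for location by $\mathcal I$.

**Lemma 3.1.** *Let $F$ be any law on $\mathbb R$.*

*(a) $C_F(v+u)=C_F(v)+C_{F_v}(u)$, and $C_{F_v}(u)$ is non-increasing in $v$.*

*(b) Either $C_F=\infty$ on $(0,\infty)$, or $F$ has a density and $C_F$ is a concave increasing bijection of $[0,\infty)$.*

*(c) If $Z\sim\mathcal N(0,1)$ is independent of $\epsilon\sim F$ and $t>0$, then*
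$$\mathbb E\big[\mathbb E[Z\mid\sqrt tZ+\epsilon]^2\big]=t\,\mathcal I(F_t),\qquad C_F(t)\ge-\tfrac12\log\big(1-t\,\mathcal I(F_t)\big).$$

We set $T_F(\kappa)=C_F^{-1}(\kappa)$ when $C_F$ is finite, and $T_F(\kappa)=0$ otherwise.

### 3.3. The lower bound

We use the block prior of [13]. Take $s$ disjoint blocks of $M=\lfloor p/s\rfloor$ coordinates. For $j\in\{1,\dots,M\}^s$, let $\beta_j$ equal $\sqrt{t/s}$ at position $j_l$ of block $l$, for each $l$, and zero elsewhere. Let $J$ be uniform and $\beta^0=\beta_J$.

**Lemma 3.2.** *Suppose that $t>0$ and $C_F(t)<\kappa$. Let $J'$ be drawn from the posterior law of $J$ given $(X,Y)$. Then the fraction of blocks on which $J$ and $J'$ agree tends to $0$ in probability.*

This is the "nothing" half of an all-or-nothing transition, as in [15, 18], here for arbitrary $F$ and every sparsity.

**Theorem 3.1.** *For every $F$, every $t<T_F(\kappa)$ and every sequence of estimators,*
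$$\sup_{\beta^0\in B_s}\mathbb P\big[\|\hat\beta-\beta^0\|^2>t\big]\to1 .$$

## 4. Error bounds with unknown error distribution and scale

A Bayesian mixture over sparse vectors predicts new responses with an average excess logarithmic loss of at most about $\kappa$, as in Yang and Barron [24]. We show that such a mixture depends on a new covariate vector almost only through the leading principal directions of the posterior. If $\beta^0$ is at squared distance $t$ from their span, the excess loss is therefore at least about $C_F(t)$. Hence some posterior yields a space of bounded dimension within squared distance about $T_F(\kappa)$ of $\beta^0$. A small held-out sample then locates a good point in it.

The behaviour of the posterior along a new Gaussian covariate is also central to the work of Reeves and Pfister [17] on i.i.d. priors.

### 4.1. The estimator

Fix an integer $k\ge3$. The construction uses constants $R\ge k+1$ and $\omega\in(0,1)$ and a finite family $\mathcal G$. They depend on $k$ only and are chosen in Appendix B.2.

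Let $\ell(j)=j\log(ep/j)$, and let $d$ be the largest $j\le p$ with $\ell(j)\le kn$. (If there is none, output $0$.) Since $p/n\to\infty$, we have $d=o(n)$. In each coordinate subspace $E$ of dimension $1,\dots,d$, fix a maximal $\omega$-separated set $N_E$. Split the observations into three parts of sizes $m=\lfloor n/k\rfloor$, $n_2=n-2m$ and $m$.

*Step 1: a pilot.* Let $\tilde\beta$ be the first point of $\bigcup_EN_E$, in a fixed enumeration, for which at least $m/(2k)$ residuals of the first part lie in $[-k-1,k+1]$. If there is none, let $\tilde\beta=0$.

*Step 2: principal directions of posteriors.* For each $E$ and each $\beta\in N_E$ with $\|\beta-\tilde\beta\|\le R+1$, give $\theta=\beta-\tilde\beta$ the weight
$$2^{-\dim E}\binom{p}{\dim E}^{-1}\big(1+2(R+1)/\omega\big)^{-d}.$$
The weights sum to at most one. Normalize them to obtain a prior $\pi_0$.

On the second part, draw independent $\xi_i\sim\mathcal N(0,1/k)$ and set
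$$\tilde Y_i=(Y_i-x_i^T\tilde\beta+\xi_i)\bmod k .$$
Let $\mathcal D$ be the set of densities of $(\epsilon+\xi)\bmod k$ on the circle $\mathbb R/k\mathbb Z$, as $F$ ranges over all laws. These are mixtures of translates of one wrapped normal density. Hence there is $A=A(k)\ge1$ such that
$$A^{-1}\le g\le A,\qquad|g'|\le A\qquad\text{for all }g\in\mathcal D.\tag{4.1}$$

For $g\in\mathcal G\subset\mathcal D$ and $0\le i<n_2$, let $\pi_i^g$ be the posterior after $i$ of these observations under the likelihood $g(\tilde Y-x^T\theta)$. Let $\mathcal V_i^g$ be spanned by the eigenvectors of $\int\theta\theta^Td\pi_i^g$ with eigenvalue above $\omega^2$. Its dimension is at most $(R+1)^2/\omega^2$.

*Step 3: a Huber fit.* Take a maximal $\omega$-separated subset of each ball $\{\theta\in\mathcal V_i^g:\|\theta\|\le R\}$. This gives $O(n)$ candidates $\tilde\beta+\theta$. Let $\hat\beta^{(k)}$ be a candidate that minimizes the Huber loss with threshold $k+1$ on the third part.

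### 4.2. Basic bounds

The information left after Step 2 has modified the responses is
$$C_F^{(k)}(t)=I\big(U;(U+\epsilon+\xi)\bmod k\big),\qquad U\sim\mathcal N(0,t).$$
It equals the increase of differential entropy on the circle caused by adding $U$, so it is non-decreasing in $t$.

**Lemma 4.1.** *Let $\pi$ be a finitely supported law on $\mathbb R^p$, and let $\mathcal V$ be a subspace such that $\int(u^T\theta)^2d\pi\le\omega^2$ for all unit vectors $u\perp\mathcal V$. For $g\in\mathcal D$ put*
$$q(y\mid x)=\int g(y-x^T\theta)\,d\pi(\theta).$$
*Let $\tilde Y=(x^T\theta^0+\epsilon+\xi)\bmod k$ with $x$ standard Gaussian, and let $f\in\mathcal D$ correspond to $F$. Then*
$$\mathbb E\log\frac{f(\tilde Y-x^T\theta^0)}{q(\tilde Y\mid x)}\ \ge\ C_F^{(k)}\big(\operatorname{dist}(\theta^0,\mathcal V)^2\big)-kA^3\omega .$$

**Lemma 4.2.** *Fix $k$. With probability tending to one, there is $t\ge0$ such that*
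$$\|\hat\beta^{(k)}-\beta^0\|^2\le t+\frac1k,\qquad C_F^{(k)}(t)\le\frac{k}{k-2}\,\frac{\ell(j)}n+\frac1k .$$
*The convergence is uniform over $1\le j\le d$, over $\beta^0\in B_j$, and over all $F$ with $F([-k,k])\ge1/k$.*

### 4.3. Asymptotic results

Choose $k_n\to\infty$ so slowly that the maximal failure probability in Lemma 4.2 still tends to zero for $k=k_n$. Put $\hat\beta^*=\hat\beta^{(k_n)}$. This estimator depends on neither $s$ nor $F$.

**Theorem 4.1.** *For every $F$ and every $t>T_F(\kappa)$,*
$$\sup_{\beta^0\in B_s}\mathbb P\big[\|\hat\beta^*-\beta^0\|^2>t\big]\to0 .$$
*Consequently $T_F(\kappa)$ is the minimax error over $\{F\}$, and $\hat\beta^*$ attains it for every $F$.*

**Example 4.1.** For $F=\mathcal N(0,\sigma^2)$ we have $C_F(t)=\frac12\log(1+t/\sigma^2)$, so the minimax error is $\sigma^2(e^{2\kappa}-1)$. If $F$ has no density, then $\hat\beta^*$ is consistent for every $\kappa$.

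The proof uses only the number and the dimensions of the subspaces $E$. If the rows of $X$ are $\mathcal N(0,\Sigma)$ with $\Sigma$ known and invertible, we may replace each $E$ by $\Sigma^{1/2}E$. The same upper bound then holds for the prediction error $\|\Sigma^{1/2}(\hat\beta-\beta^0)\|^2$, with no compatibility condition.

## 5. Minimaxity under contamination and relevance of the ratio

### 5.1. Minimaxity of the error bound

For $0<\delta<1$ and $\sigma>0$, let
$$\mathcal F_{\delta,\sigma}=\{(1-\delta)\mathcal N(0,\sigma^2)+\delta H:\ H\text{ any law}\},\qquad C_\delta(t)=\inf_{F\in\mathcal F_{\delta,1}}C_F(t).$$

Huber [12] showed that Fisher information is minimized over $\mathcal F_{\delta,1}$ by the law $F_{\rm Hub}$ with density $(1-\delta)\varphi(0)e^{-\rho_L}$. Here $\rho_L$ is the Huber loss, and its threshold $L$ normalizes the density. The number $V_\delta=1/\mathcal I(F_{\rm Hub})$ is the minimax value of the ratio used in [11].

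**Lemma 5.1.** *The function $C_\delta$ is a concave increasing bijection of $[0,\infty)$, and*
$$\max\Big\{\frac{\log(1+t)}{2V_\delta},\ \frac{1-\delta}2\log(1+t)-\log2\Big\}\le C_\delta(t)\le\frac{1-\delta}2\log(1+t).$$

We write $T_\delta(\kappa)=C_\delta^{-1}(\kappa)$.

**Theorem 5.1.** *The minimax error over $\mathcal F_{\delta,\sigma}$ is $\sigma^2T_\delta(\kappa)$. It is attained by $\hat\beta^*$, which uses none of $s$, $\delta$ and $\sigma$.*

### 5.2. The least favourable distribution

**Theorem 5.2.** *For every $t>0$, the map $F\mapsto C_F(t)$ has a unique minimizer in $\mathcal F_{\delta,1}$. Its density is even, and it is the only probability density that satisfies, for some $a>0$,*
$$f=\max\Big\{(1-\delta)\varphi,\ \exp\big(\varphi_t*\log(\varphi_t*f)-a\big)\Big\}.\tag{5.1}$$
*The minimizer is never $F_{\rm Hub}$.*

At $t=T_\delta(\kappa)$, this minimizer is the only law in $\mathcal F_{\delta,1}$ with $T_F(\kappa)=T_\delta(\kappa)$. Since it is symmetric, restricting $H$ to symmetric laws does not change the minimax error. For a given $a$, the iterates of the right side of (5.1), started at $(1-\delta)\varphi$, increase to the solution. The constant $a$ is then fixed by normalization, like Huber's threshold.

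### 5.3. Relevance of the ratio

**Corollary 5.1.** *For all $\kappa>0$,*
$$2\kappa V_\delta<T_\delta(\kappa)\le e^{2\kappa V_\delta}-1,\qquad\frac{2\kappa}{1-\delta}\le\log\big(1+T_\delta(\kappa)\big)\le\frac{2(\kappa+\log2)}{1-\delta}.$$

Thus $T_\delta(\kappa)/(2\kappa)\to V_\delta$ as $\kappa\to0$, but the ratio underestimates the error for every positive $\kappa$. In terms of sample size, contamination costs a factor $V_\delta$ when $\kappa$ is small and a factor $1/(1-\delta)$ when $\kappa$ is large.

### 5.4. The convex loss Lasso

Define
$$T_F^{\rm cvx}(\kappa)=\inf\{t>0:\ t\,\mathcal I(F_t)\ge2\kappa\},\qquad\inf\emptyset=\infty .$$
The same expression, with $p/n$ in place of $2\kappa$, governs optimal unpenalized M-estimation [1].

**Theorem 5.3.** *Let $F$ have a density and a finite variance. Let $\beta^0$ have exactly $s$ non-zero entries, whose smallest modulus tends to infinity. Let $t<T_F^{\rm cvx}(\kappa)$. With probability tending to one, every minimizer of (2.1), simultaneously for all $\rho$ and $\lambda$, satisfies $\|\hat\beta-\beta^0\|^2>t$.*

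Because the statement is simultaneous, it covers cross-validation, estimated loss functions, and the joint estimation of a positive scale as in [11].

**Corollary 5.2.** *For $\kappa<1/2$ let $\kappa'=-\frac12\log(1-2\kappa)$, so that $\kappa'>\kappa$.*

*(a) If $C_F$ is finite, then $T_F^{\rm cvx}(\kappa)\ge T_F(\kappa')>T_F(\kappa)$ for $\kappa<1/2$, and $T_F^{\rm cvx}(\kappa)=\infty$ for $\kappa\ge1/2$.*

*(b) The supremum of $T_F^{\rm cvx}(\kappa)$ over the laws in $\mathcal F_{\delta,1}$ with a density and a finite variance is at least $T_\delta(\kappa')$ for $\kappa<1/2$. It is infinite for $2\kappa\ge1-\delta$.*

In particular, no convex loss Lasso is minimax over a contamination neighbourhood. Table 1 shows the size of the differences for normal errors.

**Table 1.** *Squared errors for standard normal noise.*

| $\kappa$ | 0.1 | 0.25 | 0.4 | 0.5 | 1 |
|---|---|---|---|---|---|
| Value suggested by the ratio, $2\kappa$ | 0.2 | 0.5 | 0.8 | 1 | 2 |
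| Minimax error, $e^{2\kappa}-1$ | 0.221 | 0.649 | 1.226 | 1.718 | 6.389 |
| Lower bound for every convex loss Lasso | 0.25 | 1 | 4 | $\infty$ | $\infty$ |

## 6. Discussion

When $n$ is proportional to $s\log(p/s)$, Huber's theory keeps its structure. There is an exact minimax value, a unique least favourable law, and no penalty for an unknown scale. The governing quantity, however, is the Shannon information $C_F$, and the Huberized Lasso is not the minimax procedure.

The results have three limitations. The covariates are Gaussian and uncontaminated, so the fixed designs of [11] are not covered. The constant $\kappa$ is fixed and positive, and our statement about $\kappa\to0$ is an iterated limit. Finally, $\hat\beta^*$ searches over all supports. Theorem 5.3 excludes only the estimators (2.1), and we do not know whether some other efficient method attains the minimax error.

## Appendix A: Proofs and technical arguments: Section 3

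We use the standard properties of mutual information freely, including its lower semicontinuity under weak convergence [16]. For nets and concentration inequalities we refer to [23].

### A.1. Proof of Lemma 3.1

(a) Let $Y=U_1+U_2+\epsilon$, where $U_1,U_2$ are independent centred normal variables with variances $u,v$. Then
$$C_F(u+v)=I(U_1,U_2;Y)=I(U_1;Y)+I(U_2;Y\mid U_1)=C_{F_v}(u)+C_F(v).$$
Monotonicity in $v$ is the data processing inequality.

(b) By (a), $C_F$ is non-decreasing and subadditive. If it is finite at one positive point, it is therefore finite everywhere. In that case almost every translate of $F$ is absolutely continuous with respect to $F_t$, so $F$ has a density.

The increments of $C_F$ are non-increasing, so $C_F$ is concave, and hence continuous on $(0,\infty)$. Lower semicontinuity gives
$$C_F(u)\le\liminf_{v\downarrow0}C_{F_v}(u)=C_F(u)-C_F(0+),$$
so $C_F(0+)=0$. It also gives $C_F(t)=I(Z;Z+\epsilon/\sqrt t)\to\infty$ as $t\to\infty$. A concave, non-decreasing and unbounded function is strictly increasing.

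(c) Let $Y=\sqrt tZ+\epsilon$. Differentiating $f_t(y)=\int\varphi_t(y-e)\,dF(e)$ gives $\mathbb E[Z\mid Y]=-\sqrt t\,f_t'(Y)/f_t(Y)$, which proves the identity. The inequality follows from $I(Z;Y)\ge-\frac12\log\mathbb E\operatorname{Var}(Z\mid Y)$. ∎

### A.2. Proof of Lemma 3.2

Put $c=C_F(t)<\kappa$. Let $f$ be the density of $F$, and let $Q$ be the fraction of agreement. Note that $s\log M=(\kappa+o(1))n$ and $2^s=e^{o(n)}$.

Fix an arbitrarily small $q_0\in(0,1/2)$ with $(1-q_0)\kappa>c$. Then fix $\gamma>0$ such that
$$c+\gamma<(1-q_0)\kappa,\qquad4\gamma<q_0(\kappa-c).$$
Define
$$L(j)=\prod_{i=1}^n\frac{f(Y_i-x_i^T\beta_j)}{f_t(Y_i)},\qquad\bar L=M^{-s}\sum_jL(j).$$

Let $\mathbb Q$ be the law under which $J$, $X$ and $Y$ are independent, with their original marginals, and $J'$ is generated from $(X,Y)$ by the same kernel as before. Then $d\mathbb P/d\mathbb Q=L(J)$, and $\bar L$ is the likelihood ratio of $(X,Y)$. In particular,
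$$\mathbb P[\bar L\le e^{-\gamma n}]\le e^{-\gamma n}.\tag{A.1}$$

*Large agreement.* Under $\mathbb Q$, the index $J$ is independent of $J'$. Hence
$$\mathbb P[Q>1-q_0]\le\mathbb P\big[L(J)>e^{n(c+\gamma)}\big]+e^{n(c+\gamma)}\,2^sM^{-(1-q_0)s}.$$
The first term tends to zero by the law of large numbers, and the second by the choice of $\gamma$.

*Intermediate agreement.* Fix a set $K$ of blocks with $q=|K|/s\in[q_0,1-q_0]$. Let $L_K$ be the contribution to $\bar L$ of those $j$ that agree with $J$ exactly on $K$. Let $U_i\sim\mathcal N(0,qt)$ be the contribution of the blocks in $K$ to $x_i^T\beta_J$.

Condition on $J$, on $\epsilon$ and on the $s$ true columns. The other columns remain independent Gaussian vectors, so the conditional mean of $L_K$ is at most
$$M^{-qs}\exp\Big(\sum_i\iota_i\Big),\qquad\iota_i=\log\frac{f_{(1-q)t}(Y_i-U_i)}{f_t(Y_i)} .$$
The $\iota_i$ are i.i.d. By Lemma 3.1(a) and concavity,
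$$\mathbb E\iota_i=I(U_i;Y_i)=C_F(t)-C_F((1-q)t)\le qc .$$

The inequality $z^2/t\le(z-u)^2/((1-q)t)+u^2/(qt)$ gives
$$\varphi_{(1-q)t}(z-u)\le q_0^{-1/2}e^{u^2/(2qt)}\varphi_t(z).$$
Hence $\iota_i\le\frac12\log(1/q_0)+U_i^2/(2qt)$. Also $\mathbb Ee^{-\iota_i}=1$. The $\iota_i$ are thus sub-exponential, uniformly in $q$. By Bernstein's inequality, $\sum_i\iota_i\le n(qc+\gamma)$ outside an event of probability $e^{-c'n}$, where $c'>0$ does not depend on $K$.

By Markov's inequality, $L_K$ exceeds $e^{\gamma n}$ times its conditional mean with probability at most $e^{-\gamma n}$. We combine these bounds with (A.1) and take a union bound over $K$. With probability tending to one,
$$\mathbb P[q_0\le Q\le1-q_0\mid J,X,Y]=\sum_K\frac{L_K}{\bar L}\le2^s\exp\Big(-n\big(q_0(\kappa-c)-3\gamma-o(1)\big)\Big).$$
The right side tends to zero. Hence $\mathbb P[Q\ge q_0]\to0$. ∎

### A.3. Proof of Theorem 3.1

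We may assume $t\ge0$. Choose $t_1\in(t,T_F(\kappa))$ and use the block prior with $t_1$ in place of $t$. Suppose that $\mathbb P[\|\hat\beta-\beta_J\|^2\le t]\ge c>0$ along a subsequence.

Fix $r$ with $(1-1/r)t_1>t$, and draw $J_1,\dots,J_r$ independently from the posterior. By Jensen's inequality, all $r$ vectors $\beta_{J_a}$ are within squared distance $t$ of $\hat\beta$ with probability at least $c^r$.

Each pair $(J_a,J_b)$ with $a\ne b$ has the law of $(J,J')$. Lemma 3.2 therefore gives $\|\beta_{J_a}-\beta_{J_b}\|^2\to2t_1$ in probability. Consequently
$$\frac1r\sum_a\|\hat\beta-\beta_{J_a}\|^2\ge\frac1{2r^2}\sum_{a,b}\|\beta_{J_a}-\beta_{J_b}\|^2\to(1-1/r)t_1>t,$$
which is a contradiction. ∎

## Appendix B: Proofs and technical arguments: Section 4

### B.1. Proof of Lemma 4.1

Decompose $x=x_{\mathcal V}+x_\perp$, and let $\bar q(y\mid x_{\mathcal V})=\mathbb E[q(y\mid x)\mid x_{\mathcal V}]$. This is a probability density in $y$.

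For a unit vector $u\perp\mathcal V$, the derivative of $q(y\mid x)$ in the direction $u$ has modulus at most $A\int|u^T\theta|\,d\pi\le A\omega$. The Gaussian Poincaré inequality in $x_\perp$ gives
$$\mathbb E|q(y\mid x)-\bar q(y\mid x_{\mathcal V})|\le A\omega\qquad\text{for every }y.$$
Both $q$ and $\bar q$ are at least $1/A$, and the density of $\tilde Y$ given $x$ is at most $A$. Integration over the circle, which has length $k$, yields
$$\mathbb E\big|\log q(\tilde Y\mid x)-\log\bar q(\tilde Y\mid x_{\mathcal V})\big|\le kA^3\omega .$$

Let $t=\operatorname{dist}(\theta^0,\mathcal V)^2$. Given $x_{\mathcal V}$, the variable $\tilde Y$ is a translate of $(U+\epsilon+\xi)\bmod k$, where $U=x_\perp^T\theta^0\sim\mathcal N(0,t)$. Cross-entropy is at least entropy. Writing $h$ for differential entropy, we obtain
$$-\mathbb E\log\bar q(\tilde Y\mid x_{\mathcal V})\ge h\big((U+\epsilon+\xi)\bmod k\big)=h(f)+C_F^{(k)}(t).$$
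Since $\mathbb E\log f(\tilde Y-x^T\theta^0)=-h(f)$, the lemma follows. ∎

### B.2. Proof of Lemma 4.2

Put $\eta=1/(4k)$. By (4.1) and the Arzelà–Ascoli theorem, there is a finite $\mathcal G\subset\mathcal D$ such that each $f\in\mathcal D$ satisfies $\sup|\log f-\log g|\le\eta$ for some $g\in\mathcal G$. Choose $\omega$ so that $(A^2+kA^3)\omega\le\eta$. Choose $R\ge k+1$ so that
$$e^{kn}\,2^m\big((k+1)/R\big)^{m/(2k)}\le e^{-n}\qquad\text{for all }n\ge k .$$

A ball of radius $r$ contains at most $(1+2r/\omega)^d$ points of each $N_E$. There are at most $e^{\ell(d)}\le e^{kn}$ subspaces $E$. Fix one of dimension $j$ that contains $\beta^0$, and a point $\beta^\circ$ of its net with $\|\beta^\circ-\beta^0\|\le\omega$. All the estimates below are uniform in $j$, $\beta^0$ and $F$.

*Step 1.* Each residual of $\beta^\circ$ lies in $[-k-1,k+1]$ with probability at least $0.68/k$. So $\beta^\circ$ meets the requirement of Step 1 with probability tending to one.

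For a point at distance at least $r\ge R$ from $\beta^0$, each residual lies in that interval with probability at most $(k+1)/r$. Such a point meets the requirement with probability at most $2^m((k+1)/r)^{m/(2k)}$. We sum over the shells with radii $2^lR$ and $2^{l+1}R$. The probability that some point at distance more than $R$ qualifies is at most
$$e^{-n}(5R/\omega)^d\sum_{l\ge0}2^{l(d-m/(2k))}.$$
This tends to zero because $d=o(n)$.

From now on we condition on the first part and assume $\|\tilde\beta-\beta^0\|\le R$. Put $\theta^0=\beta^0-\tilde\beta$ and $\theta^\circ=\beta^\circ-\tilde\beta$. Then $\log(1/\pi_0(\theta^\circ))\le\ell(j)+o(n)$.

*Step 2.* Let $f\in\mathcal D$ correspond to $F$, and let $g\in\mathcal G$ approximate it as above. Let $q_i$ be the mixture of Lemma 4.1 formed from $\pi_i^g$ and $g$. The product of these predictive densities is the marginal likelihood, so
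$$\sum_{i=1}^{n_2}\log\frac{g(\tilde Y_i-x_i^T\theta^\circ)}{q_{i-1}(\tilde Y_i\mid x_i)}\le\log\frac1{\pi_0(\theta^\circ)}\le\ell(j)+o(n).$$
The summands have modulus at most $2\log A$. By Azuma's inequality, with probability tending to one, the average of their conditional means given the past is at most $\ell(j)/n_2+2\eta$.

The function $\log g$ is $A^2$-Lipschitz. Replacing the numerator by $f(\tilde Y_i-x_i^T\theta^0)$ thus changes each conditional mean by at most $A^2\omega+\eta$. By Lemma 4.1, the $i$th conditional mean is at least
$$C_F^{(k)}\big(\operatorname{dist}(\theta^0,\mathcal V_{i-1}^g)^2\big)-2\eta .$$
Hence, for some $i$, the number $t=\operatorname{dist}(\theta^0,\mathcal V_i^g)^2$ satisfies $C_F^{(k)}(t)\le\ell(j)/n_2+1/k$. Since $n_2\ge n(k-2)/k$, this is the second inequality of the lemma.

*Step 3.* Condition on the first two parts. The projection of $\theta^0$ on $\mathcal V_i^g$ has norm at most $R$, so some candidate has squared error at most $t+\omega^2\le t+1/(2k)$. Every candidate has squared error at most $4R^2$.

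Let $\rho$ be the Huber loss with threshold $k+1$. The expected excess loss of a candidate with squared error $v$ is
$$\Phi(v)=\mathbb E[\rho(\epsilon+\sqrt vZ)-\rho(\epsilon)].$$
Gaussian integration by parts gives, for $0<v\le4R^2$,
$$\Phi'(v)=\tfrac12\,\mathbb P\big[|\epsilon+\sqrt vZ|\le k+1\big]\ge\tfrac1{2k}\,\mathbb P[2R|Z|\le1]>0 .$$

The excess losses are bounded in modulus by $(k+1)\sqrt v|Z|$, so they are uniformly sub-Gaussian. Their averages therefore converge to their means, uniformly over the $O(n)$ candidates. With probability tending to one, the squared error of the selected candidate exceeds that of the best one by at most $1/(2k)$. ∎

### B.3. Proof of Theorem 4.1

Fix $t_1\in(T_F(\kappa),t)$, so that $C_F(t_1)>\kappa$. Represent the circle by $[-k/2,k/2)$. As $k\to\infty$, the pair $(U,(U+\epsilon+\xi)\bmod k)$ converges in law to $(U,U+\epsilon)$. Lower semicontinuity gives
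$$\liminf_{k\to\infty}C_F^{(k)}(t_1)>\kappa.\tag{B.1}$$

We have $\ell(s)/n\to\kappa$. For large $n$, therefore, $\ell(s)\le k_nn$, and also $F([-k_n,k_n])\ge1/k_n$. Apply Lemma 4.2 with $j=s$. By (B.1) and monotonicity, the number that it provides is smaller than $t_1$ for large $n$. Hence $\|\hat\beta^*-\beta^0\|^2\le t_1+1/k_n\le t$ with probability tending to one. The last assertion follows from Theorem 3.1. ∎

## Appendix C: Proofs and technical arguments: Section 5

### C.1. Proof of Lemma 5.1

Let $F\in\mathcal F_{\delta,1}$. Then $F_v\in\mathcal F_{\delta,\sqrt{1+v}}$, so Huber's theorem gives $\mathcal I(F_v)\ge1/((1+v)V_\delta)$. By Lemma 3.1(c),
$$C_{F_v}(u)\ge\frac u2\,\mathcal I(F_{v+u})\ge\frac{u}{2V_\delta(1+v+u)} .$$
Summing these increments over finer and finer partitions of $[0,t]$ gives the first lower bound.

Revealing whether $\epsilon$ is contaminated adds at most $\log2$ to the information. It leaves at least $\frac{1-\delta}2\log(1+t)$, which gives the second lower bound.

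For the upper bound, use the convexity of $F\mapsto C_F(t)$ with $H=\mathcal N(0,v)$ and let $v\to\infty$.

Finally, $C_\delta$ is an infimum of concave non-decreasing functions. The bounds show that it is continuous at $0$ and unbounded. ∎

### C.2. Proof of Theorem 5.1

The neighbourhood is not tight, so we need a uniform substitute for (B.1). Let $\Delta(u)$ be the supremum of the entropies of integer random variables $N$ with $\mathbb E|N|\le u$. Comparison with a two-sided geometric law shows that $\Delta(u)\to0$ as $u\to0$.

**Lemma C.1.** *Let $\epsilon\sim F\in\mathcal F_{\delta,\sigma}$, let $U\sim\mathcal N(0,t)$, and let $k>0$. There is $F'\in\mathcal F_{\delta,\sigma}$, whose contamination has compact support, such that*
$$C_{F'}(t)\le I\big(U;(U+\epsilon)\bmod k\big)+\Delta\big(\sqrt{\sigma^2+t}/k\big).$$

*Proof.* For $b\in(0,k)$, reduce $H$ modulo $k$ into $[b-k,b)$ and leave the normal component unchanged. Call the result $F'$, and let $\epsilon'\sim F'$. Then $\epsilon'$ and $\epsilon$ have the same law modulo $k$.

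Define the integer $N$ by $U+\epsilon'-kN\in[b-k,b)$. The variable $U+\epsilon'$ is determined by $N$ and by its residue modulo $k$. So $C_{F'}(t)$ exceeds $I(U;(U+\epsilon)\bmod k)$ by at most the entropy of $N$.

On the normal component, $|N|$ counts the points of $b+k\mathbb Z$ between $0$ and $\epsilon+U$. On the contamination, it counts those between $\epsilon$ and $\epsilon+U$. The average of $\mathbb E|N|$ over $b\in(0,k)$ is therefore at most $\sqrt{\sigma^2+t}/k$. Some $b$ does at least as well as the average. ∎

We now prove the theorem. If $t<\sigma^2T_\delta(\kappa)$, then by scaling some $F\in\mathcal F_{\delta,\sigma}$ has $T_F(\kappa)>t$. Theorem 3.1 gives the lower bound.

For the upper bound, let $t_1>\sigma^2T_\delta(\kappa)$ and $\sigma_k^2=\sigma^2+1/k$. The law of $\epsilon+\xi$ belongs to $\mathcal F_{\delta,\sigma_k}$. Lemma C.1 gives
$$\inf_{F\in\mathcal F_{\delta,\sigma}}C_F^{(k)}(t_1)\ge C_\delta(t_1/\sigma_k^2)-\Delta\Big(\sqrt{\sigma_k^2+t_1}\,/k\Big)\longrightarrow C_\delta(t_1/\sigma^2)>\kappa .$$
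Moreover, for large $k$, every $F\in\mathcal F_{\delta,\sigma}$ satisfies $F([-k,k])\ge1/k$. The argument of Appendix B.3 thus applies uniformly in $F$. ∎

### C.3. Proof of Theorem 5.2

For integrable $u\ge\varphi$, write
$$u_t=\varphi_t*u,\qquad\mathcal Ku=\exp(\varphi_t*\log u_t),\qquad C[u]=\Big(\int u\Big)\,C_{u/\int u}(t).$$
The function $\log u_t$ is bounded above, and it is bounded below by $\log\varphi_{1+t}$. So $\mathcal K$ is well defined and monotone. It also commutes with monotone limits of functions $u\ge\varphi$ with bounded integrals. Jensen's inequality gives $\int\mathcal Ku\le\int u$.

*Existence of a fixed point.* For $a>0$, iterate $u\mapsto\max\{\varphi,e^{-a}\mathcal Ku\}$, starting at $\varphi$. The iterates are even, they increase, and their integrals are at most $1/(1-e^{-a})$. Their limit $u^a$ is an even integrable fixed point, and it is non-increasing in $a$.

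*Optimality.* Let $u$ be any integrable fixed point for some $a\ge0$, and put $D=\log(u/\mathcal Ku)$. Then $D+a\ge0$, with equality wherever $u>\varphi$. Since $u$ is bounded, $D$ grows at most quadratically. An information density has an integrable negative part, so Fubini's theorem gives $C[u]=\int Du$. Thus
$$C[u]+a\int u=\int(D+a)u=\int(D+a)\varphi<\infty.\tag{C.1}$$

We next use the classical backward channel bound [3]. Let $f$ be a probability density with $C[f]<\infty$. For independent $\epsilon\sim f$ and $U\sim\mathcal N(0,t)$, set
$$\iota=\log\frac{f(\epsilon)}{f_t(\epsilon+U)},\qquad\zeta=\log\frac{u(\epsilon)}{u_t(\epsilon+U)} .$$
Direct integration gives $\mathbb Ee^{\zeta-\iota}\le1$. Since $\zeta\le\iota-1+e^{\zeta-\iota}$, the variable $\zeta$ has an integrable positive part, and
$$\int Df=\mathbb E\zeta\le\mathbb E\iota=C[f].$$
Equality forces $\zeta=\iota$ almost surely. In that case $u_t/f_t$ is constant, so $f$ is proportional to $u$.

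By homogeneity and (C.1), every integrable $v\ge\varphi$ satisfies
$$C[v]+a\int v\ \ge\ \int(D+a)v\ \ge\ \int(D+a)\varphi\ =\ C[u]+a\int u.\tag{C.2}$$
Equality forces $v=cu$, and then $c=1$ because the right side is positive. So $u$ is the unique minimizer of the left side. In particular, for each $a>0$ the only integrable fixed point is $u^a$.

*Normalization.* The one-sided limits of $u^a$ in $a$ are fixed points. By uniqueness, $a\mapsto\int u^a$ is therefore continuous on $(0,\infty)$. It tends to $1$ as $a\to\infty$.

Suppose that it stayed bounded as $a\downarrow0$. The limit $u$ would then be an integrable fixed point for $a=0$. Applying (C.2) to $v=b\,\varphi_{b^2}\ge\varphi$, with $b\ge1$, would give
$$0<C[u]\le\frac b2\log(1+t/b^2).$$
This fails for large $b$.

Hence $\int u^a=1/(1-\delta)$ for some $a>0$, and $f=(1-\delta)u^a$ is a probability density solving (5.1). Any law in $\mathcal F_{\delta,1}$ with finite $C_F(t)$ has a density $(1-\delta)v$, where $v\ge\varphi$ and $\int v=1/(1-\delta)$. So (C.2) shows that any probability density solving (5.1) is the unique minimizer.

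*Huber's law.* Suppose that the density $f$ of $F_{\rm Hub}$ solved (5.1). On $(L,\infty)$ we have $f>(1-\delta)\varphi$, so $\log\mathcal Kf=a+\log f$ would be affine there, with slope $-L$. But $\log\mathcal Kf$ is the Gaussian convolution of a function of at most quadratic growth, so it is real analytic. It would thus be affine on $\mathbb R$ with a non-zero slope. This is impossible, because it is even. ∎

### C.4. Proof of Corollary 5.1

The law $F_{\rm Hub}$ has a finite variance, so de Bruijn's identity applies to it. Convolution does not increase Fisher information. With Theorem 5.2 we obtain
$$C_\delta(t)<C_{F_{\rm Hub}}(t)=\frac12\int_0^t\mathcal I\big((F_{\rm Hub})_v\big)\,dv\le\frac t{2V_\delta}.$$
This gives the strict inequality. The others follow from Lemma 5.1. ∎

### C.5. Probability bounds

We turn to Theorem 5.3, in which we may assume $t\ge0$. Let $S$ be the support of $\beta^0$, and put
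$$\tau=\sqrt{2\log(p/s)},\qquad w=X_S\operatorname{sign}(\beta^0_S)/\sqrt s,\qquad y(\theta)=\epsilon+X_S\theta .$$
Below, $\theta$ ranges over the ball $\{\theta\in\mathbb R^S:\|\theta\|^2\le t\}$, and $b$ over the vectors supported outside $S$. We write $\nu(b)=\tau\|b\|_1+\sqrt n\|b\|$. Scalar functions act on vectors coordinatewise.

**Lemma C.2.** *The following hold, with $o_{\mathbb P}$ terms that are uniform in $r\in\mathbb R^n$, $\theta$ and $b$.*

*(a) $\|X^Tr\|_\infty\ge(1-o_{\mathbb P}(1))\,\tau\|r\|$.*

*(b) With probability tending to one, $\|Xb\|\le6\nu(b)$ for all $b$.*

*(c) For each bounded Lipschitz $h:\mathbb R\to\mathbb R$,*
$$h(y(\theta))^TXb\le\tau\|b\|_1\,\|h(y(\theta))\|+o_{\mathbb P}(\sqrt n)\,\nu(b).$$

*(d) For each bounded Lipschitz $h:\mathbb R^3\to\mathbb R$, the average of $h(\epsilon_i,w_i,(X_S\theta)_i)$ differs from its mean by $o_{\mathbb P}(1)$. Moreover, $\|X_S^TX_S/n-\mathrm{Id}\|_{\rm op}\to0$ and $\|\epsilon\|^2/n\to\mathbb E\epsilon_1^2$ in probability.*

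*Proof.* Part (a) is a Gluskin-type bound [9]. We use the following theorem from [4]. In a class of VC dimension $D$, a sample of size at least
$$\max\big\{(4/u)\log_2(2/\alpha),\ (8D/u)\log_2(13/u)\big\}$$
meets every set of probability greater than $u$, with probability at least $1-\alpha$.

We apply it to the $p$ columns of $X$ and to half-spaces, with $D=n+1$ and $\alpha=2^{-n}$. For fixed $\eta\in(0,1)$ and $r\ne0$, the half-space $\{x:r^Tx\ge(1-\eta)\tau\|r\|\}$ has probability $(s/p)^{(1-\eta)^2+o(1)}$. Since $n=s(p/s)^{o(1)}$, the sample size condition holds for large $n$. This proves (a).

For a unit vector $z$ independent of $X_{S^c}$, we have
$$z^TXb\le\tau\|b\|_1+\chi(z)\|b\|,\qquad\chi(z)=\big\|(|X_{S^c}^Tz|-\tau)_+\big\| .$$
Here $\mathbb E\chi(z)^2\le pe^{-\tau^2/2}=s$. Gaussian concentration gives
$$\mathbb P\big[\chi(z)>\sqrt s+u\sqrt n\big]\le e^{-nu^2/2}.\tag{C.3}$$
Applying (C.3) with $u=2$ to a $1/2$-net of the sphere, of size at most $5^n$, proves (b).

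The last two limits in (d) are standard, since $s=o(n)$. For the remaining claims, fix $\eta>0$ and take an $\eta$-net of the ball of $\theta$'s, of size $e^{o(n)}$. On the net, use (C.3) with $u=\eta$ for (c), and Hoeffding's inequality for (d). To pass to all $\theta$, use (b) and $\|X_S\|_{\rm op}\le2\sqrt n$. The total errors are $O(\eta\sqrt n)\,\nu(b)$ in (c) and $O(\eta)$ in (d). Since $\eta$ is arbitrary, the proof is complete. ∎

### C.6. Proof of Theorem 5.3

The argument starts from the bias that a penalty imposes on large coefficients, as in Bellec [2]. Suppose that, along a subsequence and with probability bounded away from zero, some convex loss Lasso has squared error at most $t$.

Fix countable families of compactly supported Lipschitz functions on $\mathbb R$ and on $\mathbb R^3$ that are uniformly dense among the compactly supported continuous functions. Along a further subsequence, the conclusions of Lemma C.2 hold almost surely for all of them. We can therefore fix a realization on which these conclusions hold and such a Lasso $\hat\beta$ exists for infinitely many $n$. The rest of the proof is deterministic.

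*The KKT conditions.* Put
$$\theta=(\beta^0-\hat\beta)_S,\qquad b=\hat\beta_{S^c},\qquad v=Xb,\qquad y=y(\theta).$$
The residual vector is $y-v$. There is a vector $r$ with $r_i\in\partial\rho(y_i-v_i)$ and $X^Tr\in\lambda\,\partial\|\hat\beta\|_1$.

For large $n$, the signs of $\hat\beta$ and $\beta^0$ agree on $S$. In particular $r\ne0$. Multiplying $\rho$ and $\lambda$ by a constant, we may assume $\|r\|=\sqrt n$. Lemma C.2(a) then gives $\lambda\ge(1-o(1))\tau\sqrt n$. With $\mu_n=\tau\|b\|_1/\sqrt n$, we obtain
$$\frac{r^Tw}n=\frac{\lambda\sqrt s}n\ge\sqrt{2\kappa}-o(1),\qquad\frac{r^Tv}n=\frac{\lambda\|b\|_1}n\ge(1-o(1))\mu_n.\tag{C.4}$$
Since $\rho$ is minimal at $0$, we have $r_iv_i\le r_iy_i$. So $\mu_n$ is bounded, and by Lemma C.2(b) so is $\|v\|^2/n$.

*The limit.* Pass to a subsequence along which $\mu_n\to\mu$ and $\|\theta\|^2\to t_0\le t$, and along which the empirical law of $(\epsilon_i,w_i,(X_S\theta)_i,v_i,r_i)$ converges weakly. Denote the limit by $(\epsilon,W,G,B,\Psi)$, and put $Y_0=\epsilon+G$.

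By Lemma C.2(d), the pair $(W,G)$ is centred Gaussian with variances $1$ and $t_0$, and it is independent of $\epsilon\sim F$. The empirical second moments of the first three coordinates converge to those of the limit, so these coordinates are uniformly square integrable. Also $\mathbb E\Psi^2\le1$ and $\mathbb EB^2<\infty$.

It follows that $r_iw_i$ and $(r_iv_i)_+\le|r_iy_i|$ are uniformly integrable under the empirical laws. From (C.4), Fatou's lemma and Lemma C.2(c),
$$\mathbb E[\Psi W]\ge\sqrt{2\kappa},\qquad\mathbb E[\Psi B]\ge\mu,\qquad\big\|\mathbb E[B\mid Y_0]\big\|_{L^2}\le\mu.\tag{C.5}$$

*The variable $\Psi$ is a function of $Y_0$.* By convexity of $\rho$, any two points $(e,z)$ and $(e',z')$ in the support of $(Y_0-B,\Psi)$ satisfy $(e-e')(z-z')\ge0$. Let $(B',\Psi')$ be a conditionally independent copy of $(B,\Psi)$ given $Y_0$. Then $(B-B')(\Psi-\Psi')\le0$, so $\operatorname{Cov}(\Psi,B\mid Y_0)\le0$. With $\bar\Psi=\mathbb E[\Psi\mid Y_0]$, (C.5) gives
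$$\mu\le\mathbb E[\Psi B]\le\mu\|\bar\Psi\|_{L^2}+\mathbb E\operatorname{Cov}(\Psi,B\mid Y_0).$$

If $\mu>0$, this forces $\|\bar\Psi\|_{L^2}=1$, and hence $\Psi=\bar\Psi$.

If $\mu=0$, it forces $(B-B')(\Psi-\Psi')=0$ almost surely. A planar set in which any two points share a coordinate lies on a line parallel to an axis. So, given $Y_0$, either $\Psi$ or $B$ is constant. In the second case $B=0$, by (C.5). The pair $(Y_0,\Psi)$ then lies in the monotone set above, and only countably many vertical sections of that set contain more than one point. Since $Y_0$ has no atoms, we again get $\Psi=\bar\Psi$.

*Conclusion.* By (C.5) and the Cauchy–Schwarz inequality, $\mathbb E\big[\mathbb E[W\mid Y_0]^2\big]\ge2\kappa$. This excludes $t_0=0$. Write $W=cG/\sqrt{t_0}+W'$, where $|c|\le1$ and $W'$ is centred and independent of $(G,\epsilon)$. Lemma 3.1(c) yields $t_0\,\mathcal I(F_{t_0})\ge2\kappa$. Thus $T_F^{\rm cvx}(\kappa)\le t_0\le t$, which is a contradiction. ∎

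### C.7. Proof of Corollary 5.2

(a) By Lemma 3.1(c), the inequality $t\,\mathcal I(F_t)\ge2\kappa$ implies $C_F(t)\ge\kappa'$ when $\kappa<1/2$. It implies $C_F(t)=\infty$ when $\kappa\ge1/2$.

(b) Let $0<t<T_\delta(\kappa')$, and choose $F\in\mathcal F_{\delta,1}$ with $C_F(t)<\kappa'$. By data processing and Lemma C.1 with a large $k$, there is $F'\in\mathcal F_{\delta,1}$ with a finite variance and $C_{F'}(t)<\kappa'$. This law has a density, and (a) gives $T_{F'}^{\rm cvx}(\kappa)>t$.

Now let $2\kappa\ge1-\delta$, fix any $t>0$, and take $H=\mathcal N(0,v)$. By convexity of Fisher information, for large $v$ and all $u\le t$,
$$u\,\mathcal I(F_u)\le(1-\delta)\frac t{1+t}+\frac{\delta t}v<1-\delta\le2\kappa .$$
Hence $T_F^{\rm cvx}(\kappa)\ge t$, and $t$ was arbitrary. ∎
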